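# Principal Component Tree-Lines with Richer Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal components of a population of trees can be found in linear time when each component grows along a single path. We study the richer $r$-tree-lines, in which a new node may be a child of any of the last $r$ nodes added. For $r=2$, the first principal component is a maximum weight path for weights on pairs of nodes, and it can be computed in time quadratic in the size of the support tree. For every fixed $r$, we give a randomized polynomial time approximation scheme for the first component, and one with additive error for each later component. Exact computation is NP-hard in all remaining cases with fixed $r\ge2$. It is also NP-hard for the first principal tree-curve.

## 1. Introduction

Object Oriented Data Analysis treats complex objects as the basic units of a statistical sample. For tree-structured objects, Wang and Marron (2007) proposed an analog of Principal Component Analysis (PCA) in which *tree-lines* take the place of lines. Aydın, Pataki, Wang, Bullitt and Marron (2009) solved the resulting optimization problems. Their main theorem says that the $k$th principal component is a maximum weight path in the support tree. A node weighs as much as the number of data trees containing it, unless an earlier component has used it. Alfaro et al. (2014) extended the theorem to rooted labeled trees, and showed that forward and backward components agree.

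A single path describes little of a bushy tree. Aydın et al. (2009) therefore suggested letting the next node be a child of one of the last two or three nodes. The closest earlier work to ours is Aydın et al. (2012), who developed this suggestion. We call their objects $r$-tree-lines, and keep the letter $k$ for the number of the component. For $r=2$ they gave a branch and bound method. They also showed that exhaustive search takes time $O(N^{2.9}\log N)$ when the support tree has $N$ nodes and all its levels are full. That assumption matters: a path with one leaf attached to each node carries exponentially many 2-tree-lines. For $r=\infty$, the case of *tree-curves*, they gave heuristics and left the complexity open. We know of no earlier polynomial time exact algorithm or approximation scheme on general support trees for any finite $r\ge2$.

Here we determine how far the maximum weight path theorem extends. It holds for the first 2-tree-line, on any support tree, once weights are put on pairs of nodes. Every further case is NP-hard. Nevertheless, for each fixed $r$, the first component can be approximated in polynomial time within any factor $1+\varepsilon$.

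The approximation scheme draws on three known ideas. The first is to solve a dense optimization problem by sampling, as in Arora, Karger and Karpinski (1999) and Alon et al. (2003). The second is to replace a sum by a weighted importance sample, as in Langberg and Schulman (2010). The third is to turn additive guarantees into relative ones by refining an approximate ordering locally, as in Kenyon-Mathieu and Schudy (2007). The new difficulty is that the branching rule restricts the admissible orderings, while the data trees interact with the line at many different scales. Our first hardness proof adapts a device that Drange et al. (2015) used for the related problem of chain graph editing: many nested sets force an ordering up to local changes.

Subsection 2.1 contains the definitions. In Subsection 2.2 we state and illustrate the results. They are proved in Section 3.

## 2. Model and Analysis

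A *tree* is a finite set of nodes of the infinite binary tree that contains the root and is closed under taking parents. The root has index $1$, and the children of node $\omega$ are $2\omega$ and $2\omega+1$. The distance between trees is the size of their symmetric difference, $d(t,t')=|t\triangle t'|$.

We are given a data set $T=\{t_1,\dots,t_n\}$, with repetitions allowed, and a starting tree $\ell_0$. The support tree is $\operatorname{Supp}(T)=\bigcup_i t_i$. We put
$$N=|\operatorname{Supp}(T)\setminus\ell_0|,\qquad \operatorname{Var}(T)=\sum_i|t_i\setminus\ell_0|,$$
and assume $N\ge2$. Running times omit the time needed to read the input.

### 2.1. Tree-Lines

The following definitions are those of Aydın et al. (2012).

**Definition 2.1.** An **$r$-tree-line** $L=\{\ell_0,\dots,\ell_m\}$ consists of the trees $\ell_j=\ell_0\cup\{v_1,\dots,v_j\}$, where $v_1,\dots,v_m$ are distinct nodes of $\operatorname{Supp}(T)\setminus\ell_0$ and the parent of each $v_p$ is among $v_{p-r},\dots,v_{p-1}$. Here $v_0$ stands for all of $\ell_0$, regarded as one node, and negative indices are dropped.

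The case $r=1$ gives ordinary tree-lines, and $r=\infty$ gives tree-curves. Staying inside the support tree loses nothing. Deleting the outside nodes from a line preserves the branching rule and increases no distance to the data.

**Definition 2.2.** The **residual** of lines $L_1,\dots,L_k$ is
$$\operatorname{Res}(L_1,\dots,L_k)=\sum_{i=1}^n\ \min_{\ell^1\in L_1,\dots,\ell^k\in L_k} d(t_i,\ell^1\cup\dots\cup\ell^k).$$
Recursively, the **$k$th principal component $r$-tree-line** $L_k^*$, or $PCk$, is an $r$-tree-line $L$ minimizing $\operatorname{Res}(L_1^*,\dots,L_{k-1}^*,L)$.

### 2.2. Results

For nodes $u,v\notin\ell_0$, define the *pair weights*
$$w(u,v)=|\{i: u,v\in t_i\}|,\qquad w(v_0,v)=|\{i:v\in t_i\}|.$$

**Theorem 2.1.** *Every 2-tree-line $L$, with nodes $v_1,\dots,v_m$, satisfies*
$$\operatorname{Res}(L)=\sum_{i=1}^n d(t_i,\ell_0)-\sum_{p=1}^m w(v_{p-1},v_p).$$
*Hence $PC1$ is a 2-tree-line of maximum total pair weight. It can be computed in time $O(nN^2)$.*

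On an ordinary tree-line, $v_{p-1}$ is the parent of $v_p$, so $w(v_{p-1},v_p)$ is the node weight of Aydın et al. (2009).

A toy example shows why pairs are needed. Take $\ell_0=\{1\}$ and the data trees $\{1,2,4\}$, $\{1,3,6\}$ and $\{1,2,3,4\}$. There are six maximal 2-tree-lines:

| nodes added | 2,4 | 3,6 | 2,3,6 | 3,2,4 | 2,3,4,6 | 3,2,6,4 |
|---|---|---|---|---|---|---|
| total pair weight | 4 | 3 | 4 | 5 | 4 | 3 |
| residual | 3 | 4 | 3 | 2 | 3 | 4 |

The last two cover the support tree, so they have the largest total node weight. Neither is $PC1$.

Our main result applies to every fixed $r$.

**Theorem 2.2.** *Let $r$ be a positive integer and $0<\varepsilon\le1$. There are randomized algorithms that achieve the following with probability at least $1/2$.*

*(i) In time $n^{O(1)}N^{O(r+\varepsilon^{-10}\log(2/\varepsilon))}$, find an $r$-tree-line $L$ with*
$$\operatorname{Res}(L)\le(1+\varepsilon)\operatorname{Res}(L_1^*).$$

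*(ii) Given any $r$-tree-lines $L_1,\dots,L_{k-1}$, in time polynomial in $n$ and $N$ for fixed $r,k,\varepsilon$, find an $r$-tree-line $L$ with*
$$\operatorname{Res}(L_1,\dots,L_{k-1},L)\le\min_{L'}\operatorname{Res}(L_1,\dots,L_{k-1},L')+\varepsilon\operatorname{Var}(T),$$
*where the minimum is over $r$-tree-lines.*

Repeating an algorithm and keeping the best line makes its failure probability exponentially small. The next result shows that approximation cannot be avoided, unless P = NP.

**Theorem 2.3.** *Computing the $k$th principal component $r$-tree-line is NP-hard*

*(i) for $k=1$ and each fixed $r\in\{3,4,\dots\}\cup\{\infty\}$;*

*(ii) for each fixed $k\ge2$ and each fixed finite $r\ge2$, even when the first $k-1$ components are unique, are given, and are ordinary tree-lines.*

Together with the theorem of Aydın et al. (2009), these results have the following consequences.

- For fixed finite $r$ and $k$, exact computation takes polynomial time if $r=1$ or $(r,k)=(2,1)$, and is NP-hard otherwise.
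- The first principal tree-curve is NP-hard to compute. This answers the question of Aydın et al. (2012).
- For $r\ge3$, the time in Theorem 2.2(i) cannot be made polynomial in $1/\varepsilon$ unless NP $\subseteq$ BPP, because residuals are polynomially bounded integers.

The exponent in Theorem 2.2 is too large for practical use. We also leave open whether a relative error guarantee is possible for $k\ge2$.

## 3. Optimization proofs

From now on we remove the nodes of $\ell_0$ from every tree. This lowers all residuals by the same nonnegative constant $\sum_i|\ell_0\setminus t_i|$, so it suffices to prove the results after this change. The members of a line become the sets $X_j=\{v_1,\dots,v_j\}$.

Put $x_i(v)=1$ if $v\in t_i$, and $x_i(v)=-1$ otherwise. Then
$$d_i(j):=d(t_i,X_j)=|t_i|-\sum_{p=1}^j x_i(v_p).\tag{3.1}$$

**Claim 3.1.** *A sequence $v_1,\dots,v_m$ in $\operatorname{Supp}(T)\setminus\ell_0$ defines an $r$-tree-line if and only if, for every $p$, the list $v_{p-r},\dots,v_{p-1}$ contains the parent of $v_p$ and does not contain $v_p$.*

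**Proof:** We only need to show that the condition makes the nodes distinct. Suppose $v_q=v_p$ with $q<p$ and $p$ minimal. Their common parent occurs exactly once among $v_0,\dots,v_{p-1}$, say as $v_a$. Then $a<q<p\le a+r$, so $v_q$ is in the list for $p$, a contradiction. ∎

**Claim 3.2.** *For a 2-tree-line, with the convention $x_i(v_0)=1$,*
$$\max_{0\le j\le m}\sum_{p=1}^jx_i(v_p)=|\{p\ge1: x_i(v_{p-1})=x_i(v_p)=1\}|.$$

**Proof:** A child of a node with sign $-1$ has sign $-1$. So if two consecutive signs are negative, all later signs are negative. Let $b\ge0$ be the last index with a positive sign. Every negative sign before $b$ is then followed immediately by a positive one. Hence $\sum_{j<p\le b}x_i(v_p)\ge0$ for all $j\le b$, and the maximum is attained at $b$. In the sum up to $b$, cancel each negative term against its successor. The terms that remain are the positive ones with a positive predecessor. ∎

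**Proof of Theorem 2.1:** The formula follows by summing (3.1) and Claim 3.2 over $i$.

For the algorithm, form a directed graph on ordered pairs of nodes. Join a source to $(v_0,v)$, with weight $w(v_0,v)$, for each child $v$ of $v_0$ in the support tree. Join $(u,v)$ to $(v,z)$, with weight $w(v,z)$, whenever $z\notin\{u,v\}$ is a child of $u$ or $v$ in the support tree. By Claim 3.1, walks from the source correspond to 2-tree-lines. They have at most $N$ arcs, so the part of the graph reachable from the source is acyclic. There are $O(N^2)$ arcs, and their weights take time $O(nN^2)$ to compute. A maximum weight path in an acyclic graph can be found in linear time. ∎

For $r\ge3$, the projection of a data tree can depend on a long stretch of the line. We handle this with an auxiliary problem.

**Definition 3.1.** An **interval problem** consists of the following data.

- A directed graph with $N$ layers. A *walk* $s=(s_1,\dots,s_N)$ takes one vertex from each layer, with consecutive vertices joined by arcs. We assume that a walk exists. Each vertex carries one of $Z$ *labels*.
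- Rational vertex costs $c_p(s_p)$.
- Intervals $J_1,\dots,J_n\subseteq\{1,\dots,N\}$, of total length $D=\sum_i|J_i|$.
- An integer $Y\ge2$, and rationals $a_{i,p}(s_p,y)\in[-1,1]$ for $p\in J_i$ and *options* $y\in\{1,\dots,Y\}$. These depend on $s_p$ only through its label.

The objective is to minimize
$$F(s)=\sum_{p=1}^Nc_p(s_p)+\sum_{i=1}^n\min_y\sum_{p\in J_i}a_{i,p}(s_p,y).$$

An interval with fewer than $Y$ options is covered by repeating one of them.

We use two standard facts; see Shalev-Shwartz and Ben-David (2014), Lemmas 26.8 and 26.9. Let $f=(f_i)$ be a finite family of real functions on a finite set. With independent uniform signs $\sigma_i$, put $\operatorname{Rad}(f)=\mathbb E\max_s\sum_i\sigma_if_i(s)$.

- *Massart's inequality.* If the vector $f(s)$ takes at most $M$ values, each of Euclidean norm at most $B$, then $\operatorname{Rad}(f)\le B\sqrt{2\ln M}$.
- *The contraction inequality.* If $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\operatorname{Rad}((\psi\circ f_i)_i)\le\operatorname{Rad}(f)$.

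Now $\operatorname{Rad}$ is subadditive, $\operatorname{Rad}(-f)=\operatorname{Rad}(f)$, and $2\min(f,g)=f+g-|f-g|$. So contraction gives
$$\operatorname{Rad}(\min(f,g))\le\operatorname{Rad}(f)+\operatorname{Rad}(g).\tag{3.2}$$

**Claim 3.3.** *Let $0<\eta\le1$. There is a randomized algorithm for the interval problem that, with probability at least $1/2$, returns a walk $s$ with $F(s)\le\min F+\eta D$. Its running time is a polynomial in the input size times $(NZ)^{O(\eta^{-3}Y^2\log Y)}$.*

**Proof:** Discard the empty intervals. If none remain, this is a shortest path problem. Otherwise put
$$\delta=\eta/4,\qquad K=\left\lceil1024\,Y^2\delta^{-3}\ln\big(4N(Z+1)\big)\right\rceil.$$

*Step 1: remove the most crowded positions of each interval.* Let $\nu(p)=|\{i:p\in J_i\}|$, so that $\sum_p\nu(p)=D$. Let $h_i$ be the least integer $h$ such that at most $\delta|J_i|$ positions of $J_i$ have $\nu(p)>h$. Note that $h_i\ge1$. Define
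$$P_i=\{p\in J_i:\nu(p)\le h_i\},\qquad g_i(s)=\min_y\sum_{p\in P_i}a_{i,p}(s_p,y),$$
and $F'(s)=\sum_pc_p(s_p)+\sum_ig_i(s)$. Then $|F-F'|\le\delta D$ on all walks.

Let $H(p)=\max\{h_i:p\in J_i\}$, with $H(p)=0$ if $\nu(p)=0$. We show that
$$\sum_pH(p)\le2D/\delta,\tag{3.3}$$
by the covering argument behind the Hardy–Littlewood maximal inequality. Fix an integer $h\ge0$. The set $\{H>h\}$ is the union of the intervals with $h_i>h$. Each of these has more than a $\delta$ fraction of its positions in $\{\nu>h\}$. A minimal subfamily with the same union covers each position at most twice. Therefore $|\{H>h\}|\le(2/\delta)|\{\nu>h\}|$, and summing over $h$ gives (3.3).

*Step 2: sample the intervals.* Keep each $i$ independently with probability $q_i=\min(1,K/h_i)$. Put $\beta_i=1/q_i$ if $i$ is kept, and $\beta_i=0$ otherwise. Define
$$\widehat F(s)=\sum_pc_p(s_p)+\sum_i\beta_ig_i(s),\qquad A_p=\{i\text{ kept}:p\in P_i\}.$$
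At most $\nu(p)$ indices have $p\in P_i$, and each of them has $q_i\le K/\nu(p)$. Thus $\mathbb E\,2^{|A_p|}\le e^K$, and $\Pr(|A_p|>3K)\le(e/8)^K\le e^{-K}$. So, with probability at least $3/4$,
$$|A_p|\le3K\quad\text{for all }p.\tag{3.4}$$

*Step 3: bound the sampling error on all walks at once.* In this step, $i$ ranges only over indices with $q_i<1$. Let
$$\Delta(s)=\widehat F(s)-F'(s)=\sum_i(\beta_i-1)g_i(s).$$
For the analysis, add a dummy walk with a new label on which every $a_{i,p}$ is zero. Then $\max|\Delta|\le\max\Delta+\max(-\Delta)$.

Let $\beta'$ be an independent copy of $\beta$. By Jensen's inequality and the symmetry of $\beta_i-\beta_i'$,
$$\mathbb E\max_s(\pm\Delta(s))\le\mathbb E\max_s\sum_i\sigma_i(\beta_i-\beta_i')g_i(s)\le2\,\mathbb E_\beta\operatorname{Rad}((\beta_ig_i)_i).$$
Fix $\beta$. We use (3.2) to remove the minimum over options, then maximize over the label at each position separately, and then apply Massart's inequality:
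$$\begin{aligned}\operatorname{Rad}((\beta_ig_i)_i)&\le\sum_y\sum_p\mathbb E_\sigma\max_{s_p}\sum_{i:\,p\in P_i}\sigma_i\beta_ia_{i,p}(s_p,y)\\&\le Y\sum_p\Big(2\ln(Z+1)\sum_{i:\,p\in P_i}\beta_i^2\Big)^{1/2}.\end{aligned}$$
Since $\mathbb E\beta_i^2=h_i/K$, the innermost sum has expectation at most $\nu(p)H(p)/K$. Jensen's inequality, the Cauchy–Schwarz inequality and (3.3) now give
$$\mathbb E\max|\Delta|\le4Y\sqrt{\frac{2\ln(Z+1)}K}\sum_p\sqrt{\nu(p)H(p)}\le8YD\sqrt{\frac{\ln(Z+1)}{\delta K}}\le\frac{\delta D}4.$$
By Markov's inequality, $\max|\Delta|\le\delta D$ with probability at least $3/4$.

Hence, with probability at least $1/2$, (3.4) holds and $|\widehat F-F|\le2\delta D$ on all walks. A minimizer of $\widehat F$ is then within $4\delta D=\eta D$ of $\min F$. If (3.4) fails, the algorithm returns any walk.

*Step 4: minimize $\widehat F$ exactly, assuming (3.4).* A *configuration* $z_p$ consists of a vertex $s_p$ and an option $y_i$ for each $i\in A_p$. Its cost is
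$$\widehat c_p(z_p)=c_p(s_p)+\sum_{i\in A_p}\beta_ia_{i,p}(s_p,y_i).$$
Two configurations are *consistent* if they give the same option to each index they share. Add layers $0$ and $N+1$, each with one vertex joined to the whole adjacent layer, and put $A_0=A_{N+1}=\emptyset$.

For $a<b$, let $\Phi_{a,b}(z_a,z_b)$ be the minimum of $\sum_{a<p<b}\widehat c_p(z_p)$ over pairwise consistent sequences $z_a,\dots,z_b$ whose consecutive vertices are joined by arcs. It is $\infty$ if there is no such sequence. Then $\Phi_{0,N+1}=\min\widehat F$, and $\Phi_{a,a+1}$ is immediate.

For $b>a+1$, choose $\mu$ to minimize $\nu$ on $\{a+1,\dots,b-1\}$. We claim that, for consistent $z_a$ and $z_b$,
$$\Phi_{a,b}(z_a,z_b)=\min_{z_\mu}\big[\Phi_{a,\mu}(z_a,z_\mu)+\widehat c_\mu(z_\mu)+\Phi_{\mu,b}(z_\mu,z_b)\big].$$
The inequality $\ge$ follows by restriction. For the converse, we must check that solutions on the two sides are consistent with each other. Let $i\in A_p\cap A_{p'}$ with $a\le p<\mu<p'\le b$. The case $(p,p')=(a,b)$ holds by assumption. Otherwise one of $p,p'$ lies strictly between $a$ and $b$, so $\nu(\mu)\le h_i$. Also $\mu\in J_i$, because $J_i$ is an interval. Hence $i\in A_\mu$, and both sides give $i$ the same option as $z_\mu$ does.

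Starting from $(0,N+1)$, the recursion visits $O(N)$ pairs $(a,b)$. If each layer has at most $S$ vertices, then at most $(SY^{3K})^3$ triples of configurations are examined for each pair. This gives the stated time. ∎

To apply Claim 3.3, we pad each $r$-tree-line to length $N$ with a blank symbol, on which every $x_i$ is zero. Only blanks may follow a blank. Then (3.1) holds for $0\le j\le N$, with $X_j=X_m$ for $j>m$. By Claim 3.1, padded lines are the walks in a layered graph $G_r$ whose vertices record the last $r$ symbols. This graph has size $N^{O(r)}$.

For a relative error bound, the total length of the intervals must be comparable to the residual. We get such intervals from a current line, and use them to find a better one.

**Claim 3.4.** *Let $\Lambda\ge2$ be an integer, and let $L'$ be an $r$-tree-line. In time $n^{O(1)}N^{O(r+\Lambda^{10}\log\Lambda)}$ one can find, with probability at least $1/2$, an $r$-tree-line $L$ with*
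$$\operatorname{Res}(L)\le\frac{\Lambda+1}{\Lambda-1}\operatorname{Res}(L_1^*)+\frac2\Lambda\operatorname{Res}(L').$$

**Proof:** Let $X_0',\dots,X'_{m'}$ be the members of $L'$. Let $X'_{\pi_i}$ be a member nearest to $t_i$, and put
$$e_i=d(t_i,X'_{\pi_i}),\qquad R_i=\Lambda e_i.$$
Each tree will get a default position on the new line, through a monotone alignment with $L'$ as in dynamic time warping. It will also have the option of a corrected position near $\pi_i$.

*The interval problem.* To each vertex in layer $p$ of $G_r$, add a pointer $\iota_p\in\{0,\dots,N+1\}$, and require pointers to be nondecreasing along arcs. The label is $(v_p,\iota_p)$, so $Z=O(N^2)$. The default position of $t_i$ is
$$\phi_i=|\{p:\iota_p\le\pi_i\}|\in\{0,\dots,N\}.$$
Thus $p\le\phi_i$ if and only if $\iota_p\le\pi_i$, which can be read from the label at $p$. Put $c_p=-\sum_i\mathbf 1[p\le\phi_i]\,x_i(v_p)$, and add the constant $\sum_i|t_i|$ to $c_1$. By (3.1), $\sum_pc_p=\sum_id_i(\phi_i)$.

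Define an interval and its core by
$$J_i=(\pi_i-3R_i,\pi_i+3R_i]\cap\{1,\dots,N\},\qquad C_i=(\pi_i-R_i,\pi_i+R_i]\cap\{1,\dots,N\}.$$
Let $\Gamma_i$ consist of every $(\lfloor e_i/\Lambda\rfloor+1)$th integer of $[\pi_i-R_i,\pi_i+R_i]\cap[0,N]$, starting with the smallest. Then $|\Gamma_i|\le2\Lambda^2+1$, and every integer in that range is within $e_i/\Lambda$ of $\Gamma_i$.

The options of $i$ are a null option, with $a_{i,p}=0$, and the elements $y\in\Gamma_i$. For the latter, put $b_{i,p}(y)=\mathbf 1[p\le\phi_i]-\mathbf 1[p\le y]$ and
$$a_{i,p}(s_p,y)=\begin{cases}b_{i,p}(y)\,x_i(v_p),&p\in C_i,\\ |b_{i,p}(y)|,&p\in J_i\setminus C_i.\end{cases}$$
The objective is $F=\sum_iF_i$, where $F_i=d_i(\phi_i)+\min_y\sum_{p\in J_i}a_{i,p}(s_p,y)$. Note that, by (3.1),
$$d_i(y)-d_i(\phi_i)=\sum_{p=1}^Nb_{i,p}(y)\,x_i(v_p).\tag{3.5}$$

*The objective never underestimates the residual.* Fix a walk $s$, with line $L$, and fix $y\in\Gamma_i$.

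If $|\phi_i-\pi_i|\le3R_i$, then $b_{i,p}(y)$ vanishes outside $J_i$. Since $a_{i,p}\ge b_{i,p}x_i(v_p)$, (3.5) gives $d_i(\phi_i)+\sum_pa_{i,p}\ge d_i(y)$.

If $|\phi_i-\pi_i|>3R_i$, then $|b_{i,p}(y)|=1$ on the part of $J_i\setminus C_i$ that lies on the side of $\phi_i$. That part has $2R_i$ positions, because $0\le\phi_i\le N$. The core contributes at least $-2R_i$, so $\sum_pa_{i,p}\ge0$.

In both cases, and for the null option, the value is at least $\min_jd_i(j)$. Therefore
$$F(s)\ge\operatorname{Res}(L).\tag{3.6}$$

*Some walk has a small objective.* Let $X_0^*,\dots,X^*_{m^*}$ be the members of $L_1^*$. For $0\le u\le m'$, let $\theta(u)$ be the least $j\le m^*$ minimizing $d(X'_u,X^*_j)$. For $j<j'$, the difference
$$d(X_u',X^*_{j'})-d(X'_u,X^*_j)=j'-j-2\,|X'_u\cap(X^*_{j'}\setminus X^*_j)|$$
is nonincreasing in $u$. So once $j'$ is strictly better than $j$, it stays so, and $\theta$ is nondecreasing.

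Consider the walk that follows $L_1^*$ with pointers $\iota_p=\min\{u:\theta(u)\ge p\}$, where $\min\emptyset=N+1$. For this walk, $\phi_i=\theta(\pi_i)$. Let $X^*_{j_i}$ be a member nearest to $t_i$, at distance $e_i^*$. The triangle inequality gives
$$d(X'_{\pi_i},X^*_{\phi_i})\le d(X'_{\pi_i},X^*_{j_i})\le e_i+e_i^*.$$
Consequently $d_i(\phi_i)\le e_i^*+2e_i$. Comparing cardinalities shows that both $\phi_i$ and $j_i$ are within $e_i+e_i^*$ of $\pi_i$.

If $e_i^*>(\Lambda-1)e_i$, the null option gives $F_i\le\frac{\Lambda+1}{\Lambda-1}e_i^*$. Otherwise $\phi_i$ and $j_i$ are within $R_i$ of $\pi_i$. Choose $y\in\Gamma_i$ within $e_i/\Lambda$ of $j_i$. Then $b_{i,p}(y)$ vanishes outside $C_i$, so (3.5) gives $F_i\le d_i(y)\le e_i^*+e_i/\Lambda$. Summing over $i$,
$$\min F\le\frac{\Lambda+1}{\Lambda-1}\operatorname{Res}(L_1^*)+\frac1\Lambda\operatorname{Res}(L').\tag{3.7}$$

Finally, $D\le6\Lambda\operatorname{Res}(L')$. Apply Claim 3.3 with $Y=2\Lambda^2+2$ and $\eta=1/(6\Lambda^2)$. Its error is at most $\operatorname{Res}(L')/\Lambda$, so (3.6) and (3.7) complete the proof. ∎

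**Proof of Theorem 2.2:** (i) Let $\Lambda=\lceil12/\varepsilon\rceil$ and $\rho=\operatorname{Res}(L_1^*)$. Start with the line that has no nodes, whose residual is at most $nN$. Apply Claim 3.4 for $\tau=1+\lceil\log_2(nN)\rceil$ rounds, each time to the output of the previous round. In each round, keep the best of $\lceil\log_2(2\tau)\rceil$ independent runs.

With probability at least $1/2$, all rounds succeed. The final residual is then at most
$$\frac{\Lambda(\Lambda+1)}{(\Lambda-1)(\Lambda-2)}\,\rho+\Big(\frac2\Lambda\Big)^{\tau}nN\le\Big(1+\frac6\Lambda\Big)\rho+\frac2\Lambda\le\Big(1+\frac\varepsilon2\Big)\rho+\frac\varepsilon6,$$
where we used $\Lambda\ge12$. If $\rho\ge1$, this is at most $(1+\varepsilon)\rho$. If $\rho=0$, the final residual is an integer below $1$, so it is zero.

(ii) Let $\Lambda=\lceil2k/\varepsilon\rceil$. Ignore the empty $t_i$, whose distance is always zero. A union of members nearest to $t_i$ is at distance at most $|t_i|$ from it. So it has at most $2|t_i|$ nodes, and each of its $k$ members has index at most $2|t_i|$.

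As options for $i$, take the tuples $y=(j_1,\dots,j_k)$ of multiples of $\lfloor|t_i|/\Lambda\rfloor+1$ in $[0,2|t_i|]$. An index beyond the end of a line denotes its last member. There are at most $(2\Lambda+1)^k$ options, and rounding the optimal indices down to an option costs at most $k|t_i|/\Lambda$.

Use the graph $G_r$ with labels $v_p$, zero vertex costs, and $J_i=\{1,\dots,\min(N,2|t_i|)\}$. Let $U_y$ be the union of the members of $L_1,\dots,L_{k-1}$ chosen by $y$, and put
$$a_{i,p}(s_p,y)=\frac1{2k}\left(\frac{d(t_i,U_y)}{|J_i|}-\mathbf 1[p\le j_k,\ v_p\notin U_y]\,x_i(v_p)\right).$$
Since $d(t_i,U_y)\le(2k-1)|t_i|\le(2k-1)|J_i|$, these numbers lie in $[-1,1]$. Moreover, $2k\sum_pa_{i,p}=d(t_i,U_y\cup X_{j_k})$. So for every line $L$,
$$0\le2kF-\operatorname{Res}(L_1,\dots,L_{k-1},L)\le\frac\varepsilon2\operatorname{Var}(T).$$
As $D\le2\operatorname{Var}(T)$, Claim 3.3 with $\eta=\varepsilon/(8k)$ gives the result. ∎

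It remains to prove the hardness results.

**Proof of Theorem 2.3(i):** We reduce from minimum vertex cover, which is NP-hard (Karp, 1972). Take a graph with vertices $1,\dots,h$ and edge set $E$. Let $\ell_0$ be the root. For each vertex, create a block of ten nodes, numbered within the block, with these parents:

| node | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| parent | 1 | 2 | 1 | 4 | 4 | 6 | 5 | 8 | 9 |

Node 1 is a child of node 8 of the previous block, or of the root in the first block. No node has more than two children.

The *reference order* lists the blocks in turn, each in the order $1,\dots,10$. For a set $C$ of vertices, obtain $L_C$ from the reference order by exchanging nodes 5 and 6 in every block outside $C$. Each node comes after its parent and at most three places later. So $L_C$ is an $r$-tree-line for every $r\ge3$.

Put $M=5h|E|+h+1$. The data set consists of the following sets, all closed under taking parents.

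(a) $M$ copies of each initial segment of the reference order that does not end at a node 5.

(b) For each block, the initial segment ending at its node 4, together with its node 6.

(c) For each edge, the set formed by nodes $1,4,5,8$ of every block, node 2 of the two endpoint blocks, and node 9 of every other block.

A tree-curve contains all trees of type (a) if and only if it is some $L_C$. Every other tree-curve has residual at least $M$.

A tree of type (b) is at distance $1$ from $L_C$ if its block is in $C$, and at distance $0$ otherwise.

A tree of type (c) has $5h$ nodes. Within a block of $L_C$, the partial sums of its signs are
$$\begin{array}{ll}1,2,1,2,\ 2\pm1,\ 2,1,2,1,0&\text{in an endpoint block},\\ 1,0,-1,0,\ \pm1,\ 0,-1,0,1,0&\text{in any other block},\end{array}$$
with the upper sign exactly when the block is in $C$. Every block sums to zero. By (3.1), the distance to $L_C$ is $5h-3$ if $C$ covers the edge, and $5h-2$ otherwise. Hence
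$$\operatorname{Res}(L_C)=(5h-3)|E|+|C|+|\{\text{edges not covered by }C\}|<M.$$
Adding one endpoint of each uncovered edge turns $C$ into a cover. So the minimum over $C$ of the last two terms together is the size of a minimum vertex cover. Thus $PC1$ determines that size, for every $3\le r\le\infty$. ∎

**Proof of Theorem 2.3(ii):** For a matrix $A\in\{-1,1\}^{g\times h}$, it is NP-hard to compute
$$\max_{z\in\{-1,1\}^h}\|Az\|_1;$$
see Roth and Viswanathan (2008) and Gillis and Vavasis (2018). Duplicating every column doubles this maximum, by the triangle inequality. So we may assume that $h$ is even.

Choose $\ell_0$ large enough to attach disjoint paths $Q_1,\dots,Q_{k-1}$ to it, each with $(4h+1)r$ nodes. For $1\le j\le4h$, attach a leaf $u_j$ to node number $jr$ of $Q_{k-1}$. A vector $x\in\{-1,1\}^{4h}$ defines the tree
$$t(x)=Q_{k-1}\cup\{u_j:x_j=1\}.$$
Divide $\{1,\dots,4h\}$ into consecutive parts $I_1,I_2,I_3$ of sizes $h,h,2h$. The data set consists of the following trees.

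(a) For each row of $A$, two trees $t(x)$: one with $a$ equal to the row, and one with $a$ equal to its negative. Here $x$ equals $-1$ on $I_1$ and equals $a$ on $I_2$. On $I_3$ it begins with $h-\frac12\sum_ja_j$ entries $1$, and its remaining entries are $-1$. The number of these entries $1$ is an integer between $h/2$ and $3h/2$.

(b) $8gh+1$ copies of $t(x)$ for each of two vectors $x$. The first is identically $1$. The second is $-1$ on $I_2$ and $1$ elsewhere.

(c) For $b=k-1,\dots,1$ in turn, $M_b$ copies of $Q_b$, where $M_b$ is one more than the total size of all trees listed before them.

For fixed $r$ and $k$, this data set has polynomial size.

*The first $k-1$ components are $Q_1,\dots,Q_{k-1}$.* Suppose that this holds before step $b$. Choosing $Q_b$ leaves a residual below $M_b$, so an optimal choice must fit the copies of $Q_b$ exactly. The earlier paths are disjoint from $Q_b$, so the line must begin with all of $Q_b$. It cannot continue, because the last $r$ nodes of $Q_b$ have no unused children in the support tree.

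*The $k$th component chooses a set of leaves.* The trees of type (c) are already fitted exactly. Nodes of $Q_1,\dots,Q_{k-2}$ belong to no other data tree. So we may delete them from the new line without increasing the residual.

Every $r$-tree-line lists its leaves $u_j$ in increasing order of $j$. Indeed, $u_j$ comes at most $r$ places after its parent, whereas $u_{j'}$ with $j'>j$ lies at least $r+1$ levels below that parent. Conversely, every set $X\subseteq\{1,\dots,4h\}$ of leaf indices occurs in a 2-tree-line: follow $Q_{k-1}$, and insert each chosen leaf just after its parent.

A union nearest to $t(x)$ may be taken to contain all of $Q_{k-1}$ and nothing from the other paths. Its distance from $t(x)$ is therefore $|\{j:x_j=1\}|$ minus the *gain*
$$\max_{0\le q\le4h}\ \sum_{j\in X,\ j\le q}x_j.$$
Thus $PCk$ chooses $X$ to maximize the total gain.

*The best set of leaves.* Put $n_b=|X\cap I_b|$ for $b=1,2,3$. The two vectors of type (b) together gain
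$$n_1+n_2+n_3+\max(n_1,\ n_1-n_2+n_3)=\max(2n_1+n_2+n_3,\ 2n_1+2n_3).$$
This is at most $6h$, with equality exactly when $I_1\cup I_3\subseteq X$. The total gain of type (a) lies between $0$ and $8gh$. Hence every optimal $X$ contains $I_1\cup I_3$.

For such an $X$, put $z_j=1$ if $h+j\in X$ and $z_j=-1$ otherwise, for $1\le j\le h$. For a vector of type (a), the partial sums are nonpositive until the end of $I_2$. Their maximum on $I_3$ is
$$-h+\sum_ja_j\frac{1+z_j}2+h-\frac12\sum_ja_j=\frac12\langle a,z\rangle.$$
So $a$ and $-a$ together gain $\frac12|\langle a,z\rangle|$, and the total gain is
$$6h(8gh+1)+\tfrac12\|Az\|_1.$$
Therefore $PCk$ yields a maximizer of $\|Az\|_1$. ∎
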